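# MRL-Filters Under Hybrid Noise: Polynomial-Time Identification for Every Source, and LWE-Hardness Under Either Noise Alone

Claude

*Autonomous unpublished manuscript*

***Abstract*—A morphological/rank/linear (MRL) filter mixes a rank filter with a linear filter. We study its identification from independent input–output pairs whose output errors have zero conditional mean and bounded variance. Suppose that the input is an arbitrary bounded source corrupted by both Gaussian noise and multivalued impulse noise. We show that an MRL-filter of any prescribed mean square accuracy can then be designed in time polynomial in the window size, the gain and output bounds, and the inverses of the accuracy and of the two noise levels. The source and all filter parameters are unknown, and no initial guess is needed. If either kind of noise is removed, then under the learning with errors (LWE) assumption no polynomial-time algorithm succeeds for all sources. This holds already for a median plus a linear filter, and for predictors of any form. The obstruction comes from the mixing, since each component alone can be predicted efficiently for every bounded source.**

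***Index Terms*—Computational complexity, impulse noise, learning with errors, nonlinear systems, optimal filter design, rank filters, system identification.**

## I. INTRODUCTION

Images are often degraded by Gaussian noise and by impulses at the same time. Linear filters are suited to the first disturbance and rank filters to the second. Pessoa and Maragos [1] combined the two in the MRL-filter, and trained its structuring element, rank, linear coefficients, and mixing parameter by a least mean squares (LMS) recursion. Their analysis concerns system identification, and gives step size conditions for one parameter set when the other three are already correct. It leaves open whether the whole filter can be found in a reasonable time by any method.

Three lines of work bear on this question:

1) design of stack and weighted order statistic filters through threshold decomposition [2], [3];
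2) adaptive training of rank and morphological operators [1], [4], with recent studies of, and remedies for, their sparse gradients [5]–[7];
3) provable learning of convex piecewise linear models under Gaussian inputs [8], [9].

Line 1 does not cover an added linear term, which destroys the threshold decomposition. Line 2 is effective in experiments, but we know of no polynomial bound for finding all parameters of an MRL-filter by such training. Line 3 does not cover intermediate ranks, which are neither convex nor concave, and its inputs are unlike image windows.

In the opposite direction, cryptographic hardness is known for periodic neurons [10] and for networks with many hidden units [11], [12]. The closest result is [12], which allows Gaussian perturbations of the input. An MRL-filter, however, has a single nonlinear unit, and that unit is increasing.

We find that the answer depends on the noise in the input, and that the favorable case is the Gaussian-plus-impulse mixture used in the experiments of [1]. We prove the following:

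1) under this hybrid noise, every MRL-filter can be identified in mean square, from every bounded source, in polynomial time (Theorem 1);
2) under Gaussian noise alone, or impulse noise alone, no polynomial-time algorithm does so for all sources, assuming LWE (Theorem 2);
3) a rank filter alone can be predicted efficiently without any input noise (Proposition 6), whereas fitting an arbitrary desired signal is LWE-hard even under hybrid noise (Proposition 7).

Section II fixes the model. Section III gives the design procedure, and Section IV shows that it needs both kinds of noise. Section V examines the remaining hypotheses. The proofs are in the appendices.

## II. PRELIMINARIES

*Definition 1—MRL-Filter [1]:* Let $\mathcal R_r(z)$ be the $r$th largest component of $z\in\mathbb R^n$, $n\ge2$. An MRL-filter maps the window $x$ to

$$f(x)=\lambda\,\mathcal R_r(x+a)+(1-\lambda)\,b\cdot x, \tag{1}$$

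where $a,b\in\mathbb R^n$, $\lambda\in\mathbb R$, and $1\le r\le n$. We write $\beta=(1-\lambda)b$. The positions of the window are called *taps*, and the entries of the structuring element $a$ are called *offsets*.

*Definition 2—Hybrid Noise:* A *source* is a random vector $s\in[0,1]^n$ with an arbitrary law. Given $\sigma,p\in[0,1]$, each tap is corrupted independently. With probability $p$, $x_i$ is uniform on $[0,1]$, which is a multivalued impulse. Otherwise $x_i$ is $s_i$ plus centered Gaussian noise of variance $\sigma^2$, redrawn until $x_i\in[0,1]$. The noise is *hybrid* if $\sigma>0$ and $p>0$.

*Definition 3—Identification Problem:* We observe independent pairs $(x,d)$, with $x\in[0,1]^n$. For an unknown MRL-filter $f$ and a known $B\ge1$,

$$E[d\mid x]=f(x),\qquad E d^2\le B^2,\qquad |\lambda|+\|\beta\|_1\le B. \tag{2}$$

A function $\hat f$ *has accuracy* $\varepsilon$ if $E(\hat f(x)-f(x))^2\le\varepsilon$.

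The error $d-f(x)$ need not be independent of $x$. By (2), $f$ varies by at most $B$ on the cube and $|Ef|\le B$. Hence $|f|\le2B$ there. As usual, we count arithmetic operations and suppress exponentially small rounding errors.

The design procedure uses only the following property of the input.

*Definition 4—Regular Input:* The input is $(p,M)$-*regular* if, for each $i$, the conditional law of $x_i$ given the other taps has a twice differentiable density $\rho_i$ on $[0,1]$ with

$$p\le\rho_i\le M,\qquad |\rho_i'|\le M,\qquad |\rho_i''|\le M .$$

*Proposition 1:* Every source corrupted by hybrid noise is $(p,2\sigma^{-3})$-regular.

*Proof:* Appendix A.

The impulses supply the lower bound on the density, and the Gaussian noise supplies its smoothness.

## III. DESIGN UNDER HYBRID NOISE

The function (1) is piecewise linear. Its kinks lie on the hyperplanes $x_j-x_i=a_i-a_j$, wherever the linear coefficients may be. We therefore search for differences of offsets first. As in classical singularity detection [13], we use a kernel that annihilates affine functions.

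Let $\Psi(u)$ equal $-1$ for $|u|\le1/2$, $+1$ for $1/2<|u|\le1$, and $0$ elsewhere. Then $\int\Psi=\int u\Psi=0$. Its response to a kink at $v$ is

$$\Lambda(v)=\int(u-v)_+\Psi(u)\,du=\begin{cases}1/4-v^2/2,&|v|\le1/2,\\ (1-|v|)^2/2,&1/2\le|v|\le1,\\0,&|v|\ge1.\end{cases}$$

*Definition 5—Probe:* Let $1/h\ge4$ be an integer, and call $h\mathbb Z\cap[-1,1]$ the *grid*. For taps $i\ne j$, a *selector* $\phi$ is either the constant $1$ or an indicator $\mathbf 1\{x_l-x_j>\theta\}$, with $l\notin\{i,j\}$ and $\theta$ on the grid. For $t$ on the grid, the corresponding *probe* is

$$S_{ij}(t,\phi)=h^{-2}E\Big[d\;\Psi\Big(\frac{x_i-x_j+t}{h}\Big)\,\mathbf 1\{h\le x_j-t\le1-h\}\,\phi\Big]. \tag{3}$$

To interpret (3), put $z=x+a$ and

$$N_{ij}(y)=\#\{l\notin\{i,j\}:z_l>y\},$$

$$\kappa_{ij}=\mathbf 1\{N_{ij}(z_j)=r-1\}-\mathbf 1\{N_{ij}(z_j)=r-2\}.$$

Thus $\kappa_{ij}$ is the change in slope of $\mathcal R_r(z)$ as $z_i$ passes $z_j$. Also put

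$$W_t=\rho_i(x_j-t)\,\mathbf 1\{h\le x_j-t\le1-h\},\qquad \tau=2nBM^2h .$$

*Proposition 2:* For a $(p,M)$-regular input satisfying (2),

$$\Big|S_{ij}(t,\phi)-\lambda\,\Lambda\Big(\frac{t-a_i+a_j}{h}\Big)E[W_t\kappa_{ij}\phi]\Big|\le\tau .$$

*Proof:* Appendix B.

The difficulty is that $\kappa_{ij}$ takes both signs. For the flat median of independent uniform samples, for instance, symmetry gives $E[W_0\kappa_{ij}]=0$, so the convex and concave kinks cancel. The selectors prevent complete cancellation because of the identity

$$|\kappa_{ij}|=2\kappa_{ij}\Big(\sum_{l\ne i,j}\mathbf 1\{x_l-x_j>a_j-a_l\}-r+\frac32\Big). \tag{4}$$

Its use below resembles the discriminator lemma for threshold circuits [14]. It shows that a kink carrying enough probability can be seen from just three taps.

Suppose that we have estimates $\hat S$ of all probes. We say that $(i,j)$ is *detected at* $t$ if $|\hat S_{ij}(t,\phi)|>2\tau$ for some selector $\phi$. Let $|Y_{ij}|$ be the length of the random set

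$$Y_{ij}=\{y\in[a_i,a_i+1]\cap[a_j,a_j+1]:\ N_{ij}(y)\in\{r-2,r-1\}\}.$$

*Proposition 3:* Under the hypotheses of Proposition 2, let $p>0$ and let every estimate have error at most $\tau$.

a) If $(i,j)$ is detected at $t$, then $|t-(a_i-a_j)|<h$.

b) If $(i,j)$ is not detected at any $t$, then $|\lambda|\,E|Y_{ij}|\le133\,n\tau/p^2$.

*Proof:* Appendix C.

The design procedure has three steps.

1) Estimate all probes to within $\tau$.

2) For each tap $j$, let $J_j$ consist of $j$ and all $i$ for which $(i,j)$ is detected. Let $t_{ij}$ be any value at which it is detected, and put $t_{jj}=0$. Form the candidate rank filters
$$g_{j,r'}(x)=\mathcal R_{r'}\big((x_i+t_{ij})_{i\in J_j}\big),\qquad 1\le r'\le|J_j| .$$

3) On fresh data, fit $d$ by $\hat\lambda g_{j,r'}(x)+\hat\beta\cdot x+\hat\beta_0$ in mean square, subject to $|\hat\lambda|+\|\hat\beta\|_1+|\hat\beta_0|\le4B$. Keep the best of these at most $n^2$ convex fits.

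The successful choice of $j$ is the tap whose offset is $\mathcal R_r(a)$. Its range of values coincides with the range of the rank filter, so an impulse on this tap can meet the output at any level.

*Theorem 1—Polynomial-Time Design:* Let the input be $(p,M)$-regular with $p>0$, let (2) hold, and let $\varepsilon,\delta\in(0,1)$. Choose

$$1/h=\Big\lceil\big(2200\,n^3B^2M^2p^{-2}\varepsilon^{-1}\big)^2\Big\rceil .$$

From $O(h^{-6}\log(n/(h\delta)))$ pairs, the procedure returns, with probability at least $1-\delta$, an MRL-filter of accuracy $\varepsilon$. Its running time is polynomial in $n$, $B$, $M$, $1/p$, $1/\varepsilon$, and $\log(1/\delta)$.

In particular, for every source under hybrid noise, the time is polynomial in $n$, $B$, $1/\sigma$, $1/p$, $1/\varepsilon$, and $\log(1/\delta)$.

*Proof:* Appendix D.

The procedure is told only $B$ and lower bounds on the noise levels. It does not see the clean source or the positions of the impulses. The rank is arbitrary, offsets may coincide, taps may never be selected, and $\lambda$ may be small or negative.

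## IV. NECESSITY OF BOTH KINDS OF NOISE

We use the following standard form of LWE.

*Assumption 1—LWE:* There are a polynomially bounded modulus $Q=Q(k)>100k$ and a centered discrete Gaussian error $e$, of standard deviation at most $Q/100$, with the following property. For a uniform secret $w\in\{\pm1\}^k$ and independent uniform $u\in\mathbb Z_Q^k$, no polynomial-time algorithm distinguishes samples $(u,\,w\cdot u+e\bmod Q)$ from uniform samples with inverse polynomial advantage for infinitely many $k$.

By [15] and [16], this follows from the worst-case quantum hardness of approximating standard lattice problems within polynomial factors. Our proofs use only the assumption as stated.

*Theorem 2—Hardness Under One Kind of Noise:* Consider identification with $B=1$, $\lambda=1/2$, and $r=(n+1)/2$. Under Assumption 1, in neither of the following cases is there an algorithm that, for every source and every such problem, attains accuracy $\varepsilon$ with probability $2/3$:

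a) Gaussian noise alone ($p=0$), in time polynomial in $n$, $1/\sigma$, and $1/\varepsilon$;

b) impulse noise alone ($\sigma=0$), at any fixed rate $0<p\le1/2$, in time polynomial in $n$ and $1/\varepsilon$.

The algorithm may return any predictor that can be evaluated in polynomial time. In the hard instances, $\varepsilon=(1/2+o(1))Ef^2$.

*Proof:* Appendix G.

Thus no choice of step sizes, smoothed derivatives, or restarts gives the LMS recursion a polynomial guarantee for all sources in these two cases.

In the construction, the median selects step number $I$ of a slightly uneven ladder of gray levels, where $I$ is a secret linear form. The linear part removes the trend of the ladder and leaves a cosine of $I$. Periodic functions of a secret linear form are a known source of hardness [10], [11].

The new difficulty is that the input noise passes through the filter. The noise on the linear taps reveals their coefficients, and the noise on the selected tap reveals $I$. We cancel both effects by slightly reweighting the source. Two tools are needed.

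Write $\mathrm e(t)=\exp(2\pi\mathrm it)$, and call a quantity *negligible* if it is $\exp(-\Omega(k))$. Set

$$D=100k,\quad q=4D^2,\quad H=8kD^2q^2,\quad K=kH/2,\quad T=q(2K+1).$$

Let $V_1,\dots,V_k$ be independent copies of $\mathrm{Binomial}(H,1/2)-H/2$, and let $I=w\cdot V$. Then $|I|\le K$.

*Definition 6—Resonant Frequency:* A frequency $\omega\in T^{-1}\mathbb Z/\mathbb Z$ is *resonant* if, for some integer $1\le l\le D$, the distance from $l\omega$ to the nearest integer is less than $1/(2Dq)$.

The first tool says that modulations at nonresonant frequencies can be produced from LWE samples. It builds on the use of rejection sampling in [17], [18]. The shifts $U_t$ below will encode dependence on the secret, an idea from [19].

*Proposition 4:* Let $\nu$ be a law of $(V,\xi)$, with $V$ as above. Consider polynomially many nonresonant frequencies $\omega_t$, vectors $U_t\in\mathbb R^k$, and complex functions $c_t(V,\xi)$. Let $|c_t|\le C_t$ and $\sum_tC_t\le0.9$. Assume that these data can be computed, and $\xi$ sampled given $V$, in polynomial time without knowing $w$. Put

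$$L_w=1+\operatorname{Re}\sum_tc_t(V,\xi)\,\mathrm e\big(w\cdot(\omega_tV+U_t)\big). \tag{5}$$

There is a polynomial-time procedure that converts LWE samples with secret $w$ into independent draws from the law proportional to $L_w\nu$. The same procedure converts uniform samples into independent draws from $\nu$. Each draw has negligible error in total variation.

*Proof:* Appendix E.

For $F:\mathbb Z_T\to\mathbb C$, write $F(t)=\sum_\omega\hat F(\omega)\mathrm e(\omega t)$ and $\|F\|=\sum_\omega|\hat F(\omega)|$. This norm is submultiplicative, and $\max|F|\le\|F\|\le T\max|F|$. Let $P$ be the projection that keeps the resonant frequencies, and let

$$\chi(t)=2\cos(2\pi t/q).$$

The second tool gives a weight $A$ that almost removes the resonant part of a disturbed cosine, without introducing a resonant modulation of its own.

*Proposition 5:* Let $\eta=g+\zeta$, where $g:\mathbb Z_T\to\mathbb C$ and $\zeta$ is a constant. Define

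$$\alpha_0=0,\qquad \alpha_{l+1}=-\tfrac12P\big(\eta(1+\chi\alpha_l)\big),\qquad A=1+\chi\alpha_k. \tag{6}$$

Then:

a) $1/q$ and $2/q$ are nonresonant, and $P(A-1)=0$;

b) $\|A-1\|\le\sum_{l=1}^k\|\eta\|^l$ and $\|P(A(\chi+\eta))\|\le\|\eta\|^{k+1}$;

c) each value of $A$ is a polynomial in $(g,\zeta)$ with real coefficients, and $A=1-\chi\zeta/2$ if $g=0$;

d) $A=1+A'+\zeta A''$, where $A'$ and $A''$ can be computed in polynomial time from $g$ alone, and $PA'=PA''=0$. If $\|g\|\le1/2$, then $\|A'\|\le2\|g\|$ and $\|A''\|\le2$.

*Proof:* Appendix F.

## V. SCOPE OF THE RESULTS

### A. The Components Taken Separately

A linear filter is identified by least squares for every source. A rank filter can also be predicted efficiently for every source. We obtain this from multicalibration [20]. Closely related boosting arguments appear in [21], [22].

*Proposition 6:* Let (2) hold with $\lambda=1$, for any law of $x$ on $[0,1]^n$. A predictor of accuracy $\varepsilon$, not necessarily a rank filter, can be found with probability $1-\delta$ in time polynomial in $n$, $B$, $1/\varepsilon$, and $\log(1/\delta)$.

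*Proof:* Appendix H.

The hardness of prediction in Theorem 2 is therefore caused by combining the two components.

### B. Arbitrary Desired Signals

Theorem 1 assumes that $E[d\mid x]$ is an MRL-filter. This hypothesis cannot simply be dropped. The proof uses periodic labels, as [23] does for halfspaces.

*Proposition 7:* Let $x$ be any source under hybrid noise, and let $d\in\{\pm1\}$ have any joint law with $x$. Under Assumption 1, no algorithm running in time polynomial in $n$, $1/\sigma$, $1/p$, and $1/\varepsilon$ can, on all such problems, return with probability $2/3$ an efficiently computable predictor whose mean square error is within $\varepsilon$ of that of the best MRL-filter with $|\lambda|+\|\beta\|_1\le1$.

*Proof:* Appendix I.

## VI. CONCLUSIONS

For independent training windows and outputs satisfying (2), hybrid input noise makes the joint design of an MRL-filter a polynomial-time problem for every bounded source. Under LWE, neither Gaussian noise nor impulse noise does so by itself. The mixture of disturbances that motivated the filter is thus also what makes its identification tractable.

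These are results on computational complexity. The exponents in Theorem 1 are large, and the procedure is a batch method, so we claim neither practical speed nor convergence of the LMS recursion. The hard sources in Theorem 2 are artificial, and their output errors depend on the input. Image restoration is covered by Theorem 1 only when the conditional mean of the clean pixel is itself an MRL-filter.

## APPENDIX A
## PROOF OF PROPOSITION 1

Given $s$, the density of $x_i$ on $[0,1]$ is

$$p+(1-p)\,\frac{\varphi((u-s_i)/\sigma)}{\sigma Z},$$

where $\varphi$ is the standard normal density and $Z\ge\int_0^1\varphi>1/3$. Each of $\varphi$, $|\varphi'|$, and $|\varphi''|$ is at most $0.4$. So this density obeys the bounds of Definition 4 with $M=2\sigma^{-3}$.

The taps are independent given $s$. Hence $\rho_i$ is an average of these densities over the conditional law of $s_i$, and it obeys the same bounds. ∎

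## APPENDIX B
## PROOF OF PROPOSITION 2

By (2), we may replace $d$ by $f(x)$ in (3). Fix all taps except $i$. Almost surely their values $z_l$ are distinct.

As a function of $z_i$, the rank output is $z_i$ clipped between the $r$th and $(r-1)$th largest of the other values. One of these limits is absent if $r=1$ or $r=n$. Hence, as a function of $u=x_i$, the filter output is

$$F(u)=\text{affine}+\lambda\sum_{l\ne i}\kappa_{il}\,(u-u_l)_+,\qquad u_l=z_l-a_i .$$

Let $u_0=x_j-t\in[h,1-h]$. Since $F$ is $B$-Lipschitz and $|F|\le2B$, for $|u-u_0|\le h$ we have

$$\big|F(u)\rho_i(u)-F(u)\rho_i(u_0)-F(u_0)\rho_i'(u_0)(u-u_0)\big|\le2BMh^2 .$$

Integration against the kernel gives

$$\Big|h^{-2}\!\int F(u)\rho_i(u)\Psi\Big(\frac{u-u_0}h\Big)du-\lambda\rho_i(u_0)\sum_{l\ne i}\kappa_{il}\Lambda\Big(\frac{u_l-u_0}h\Big)\Big|\le4BMh .$$

Multiply by $\phi\,\mathbf 1\{h\le u_0\le1-h\}$, which does not involve $x_i$, and take expectations. The term $l=j$ is the main term, because $u_j-u_0=t-a_i+a_j$.

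Any other term vanishes unless $|u_l-u_0|<h$. This event has probability at most $2Mh$, so the term contributes at most $BM^2h/2$. Finally, since $M\ge1$,

$$4BMh+(n-2)BM^2h/2\le\tau .\qquad ∎$$

## APPENDIX C
## PROOF OF PROPOSITION 3

a) If $|t-a_i+a_j|\ge h$, Proposition 2 gives $|S_{ij}(t,\phi)|\le\tau$. Hence $|\hat S_{ij}(t,\phi)|\le2\tau$.

b) If $|a_i-a_j|>1$, then $Y_{ij}$ is empty. Otherwise take a grid point $t$ within $h/2$ of $a_i-a_j$. There $\Lambda\ge1/8$, and all probes have magnitude at most $3\tau$. Proposition 2 yields

$$|\lambda E[W_t\kappa_{ij}\phi]|\le32\tau$$

for every selector.

An indicator $\mathbf 1\{x_l-x_j>\theta\}$ with arbitrary real $\theta$ differs from some selector with probability at most $Mh$. The same bound therefore holds for it with $32\tau+BM^2h\le33\tau$. The coefficients in (4) have total magnitude at most $4n$, so

$$|\lambda|\,E\big[W_t|\kappa_{ij}|\big]\le132\,n\tau. \tag{C.1}$$

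We have $W_t\ge p$ whenever $z_j\in[a_j+t+h,\ a_j+t+1-h]$. This is a subinterval of $[a_i,a_i+1]$ of length $1-2h$. Given the taps other than $i$ and $j$, the set $Y_{ij}$ is fixed, and $z_j$ has density at least $p$ on $[a_j,a_j+1]$. Thus

$$E\big[W_t|\kappa_{ij}|\big]\ge p^2\big(E|Y_{ij}|-2h\big).$$

Together with (C.1) and $2Bh\le\tau$, this proves the claim. ∎

## APPENDIX D
## PROOF OF THEOREM 1

*Estimating the probes.* There are $O(n^3h^{-2})$ probes. Each is the mean of a variable with second moment at most $B^2h^{-4}$, and $\tau\ge Bh$. The median of means estimates all of them within $\tau$, with probability $1-\delta/2$, from the stated number of pairs. Assume that this happens.

*A good candidate.* Order the taps by decreasing offset, breaking ties arbitrarily. Let $j$ be the $r$th tap. Call the earlier taps *upper* and the later ones *lower*.

Subtract $a_j$ from all offsets and keep $\beta_0=\lambda a_j$ as a separate constant. This changes neither the probes nor the lengths $|Y_{ij}|$. Now $a_j=0$ and $R=\mathcal R_r(z)\in[0,1]$. Moreover $|\beta_0|\le3B$, since $|f|\le2B$.

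Call an upper tap *misplaced* if $z_i\le R$, and a lower tap *misplaced* if $z_i\ge R$. Let $G$ be the event that all the $z_l$ are at least $\sqrt h$ apart. Then $\Pr(G^c)\le n^2M\sqrt h$. We claim that

$$G\text{ holds and }i\text{ is misplaced}\ \Longrightarrow\ |Y_{ij}|\ge\sqrt h. \tag{D.1}$$

Suppose that $i$ is upper. It is not among the $r-1$ largest values, so one of those belongs to a tap that is not upper. Hence $\mathcal R_{r-1}(z)\le1$. Also $R\ge z_i\ge a_i\ge0$. For $y\in(R,\mathcal R_{r-1}(z))$, exactly $r-1$ values exceed $y$, and $z_i$ is not one of them. This interval therefore lies in $Y_{ij}$.

Suppose that $i$ is lower. It is among the $r$ largest values, so one of the first $r$ taps is not. Hence $\mathcal R_{r+1}(z)\ge0$. Also $R\le z_i\le a_i+1\le1$. For $y\in(\mathcal R_{r+1}(z),R)$, exactly $r$ values exceed $y$, including $z_i$. This interval lies in $Y_{ij}$, which proves (D.1).

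Let $\mathcal B$ be the event that some tap outside $J_j$ is misplaced. By (D.1), Markov's inequality, and Proposition 3b,

$$\lambda^2\Pr(\mathcal B)\le B^2n^2M\sqrt h+\frac{133\,Bn^2\tau}{p^2\sqrt h}.$$

Let $r'$ be $r$ minus the number of upper taps outside $J_j$, and put $R'=\mathcal R_{r'}((z_i)_{i\in J_j})$. Tap $j$ has the $r'$th largest offset in $J_j$, so $R'\in[0,1]$. Outside $\mathcal B$ we have $R'=R$. By Proposition 3a, $|R'-g_{j,r'}|\le h$. Consequently

$$\lambda^2E(R-g_{j,r'})^2\le2B^2h^2+2\lambda^2\Pr(\mathcal B)\le\frac{536\,n^3B^2M^2\sqrt h}{p^2}\le\frac\varepsilon4 .$$

So $(\lambda,\beta,\beta_0)$ is feasible in Step 3 and gives accuracy $\varepsilon/4$ with this candidate.

*The fit.* Up to the common constant $Ef^2$, the mean square distance from $\hat f$ to $f$ is $E\hat f^2-2E[d\hat f]$. The features $(g_{j,r'},x,1)$ are bounded by $2$. Estimate their Gram matrix by sample means, and their correlations with $d$ by medians of means, all within $\varepsilon/(200B^2)$. The stated sample size suffices for all candidates, with probability $1-\delta/2$.

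The estimated objectives are convex quadratics, with uniform error at most $\varepsilon/8$ on the feasible set. Minimizing them within $\varepsilon/8$ takes polynomial time and gives accuracy $5\varepsilon/8$.

Finally, move $\hat\lambda$ by at most $\varepsilon/40$ so that it is at least $\varepsilon/80$ away from $0$ and $1$. Accuracy $\varepsilon$ is retained. Give the unused taps offset $-3$, add $\hat\beta_0/\hat\lambda$ to every offset, and put $\hat b=\hat\beta/(1-\hat\lambda)$. This writes the result in the form (1). The last assertion of the theorem follows from Proposition 1. ∎

## APPENDIX E
## PROOF OF PROPOSITION 4

Divide the LWE samples by $Q$ and write them as $(u,\vartheta)$, with entries in $Q^{-1}\mathbb Z/\mathbb Z$. Fix $t$ and put $v=\omega_tV+U_t$.

Consider an auxiliary experiment. Draw $V$, and then draw the $u_j$ independently with probabilities $\mathcal F(u_j-v_j)/Q$, where

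$$\mathcal F(y)=\sum_{|l|<D}(1-|l|/D)\,\mathrm e(ly)\ge0$$

is the Fejér kernel. Since $Q>D$, these probabilities sum to one, and

$$E[\mathrm e(\pm(u_j-v_j))\mid V]=1-1/D .$$

If $\vartheta=w\cdot u+e/Q$, it follows that

$$E[\mathrm e(\vartheta)\mid V]=\gamma\,\mathrm e(w\cdot v),\qquad \gamma=(1-1/D)^kE\cos(2\pi e/Q)>0.9. \tag{E.1}$$

The constant $\gamma$ is known.

For $|y|\le1/2$ we have $|\cos\pi y|\le\exp(-\pi^2y^2/2)$. Hence, for nonresonant $\omega$ and $1\le|l|\le D$,

$$|E\,\mathrm e(l\omega V_j)|=|\cos\pi l\omega|^H\le\exp(-k). \tag{E.2}$$

So the law of $u$ in the auxiliary experiment is negligibly far from uniform. We may therefore take $u$ from a given sample and draw $V$ from its conditional law in that experiment. Each coordinate requires a table of $H+1$ probabilities.

One trial of the procedure is as follows. Choose $t$ with probability $\pi_t=C_t/\sum_lC_l$. Obtain $(V,\vartheta)$ from a fresh sample as just described, and draw $\xi$ given $V$. Accept $(V,\xi)$ with probability

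$$\frac12\Big(1+\frac{\operatorname{Re}\big(c_t(V,\xi)\,\mathrm e(\vartheta)\big)}{\gamma\pi_t}\Big).$$

This number is in $[0,1]$ because $\sum_lC_l\le\gamma$.

For LWE samples, (E.1) shows that the accepted measure is $L_w\nu/2$, up to negligible error. Its mass is at least $0.05$, up to the same error. For uniform samples, $\mathrm e(\vartheta)$ has conditional mean zero, and the accepted measure is $\nu/2$. In either case $k$ trials produce an acceptance except with negligible probability. ∎

## APPENDIX F
## PROOF OF PROPOSITION 5

Let $\omega,\omega'$ be resonant, with multipliers $l,l'$. Then $ll'(\omega-\omega')$ is at distance less than $1/q$ from an integer. But $ll'/q$ and $2ll'/q$ lie in $[1/q,1/2]$. Hence $\omega-\omega'\notin\{\pm1/q,\pm2/q\}$. It follows that, whenever $P\alpha=\alpha$,

$$P(\chi\alpha)=0,\qquad P(\chi^2\alpha)=2\alpha. \tag{F.1}$$

Since $0$ is resonant, this proves a) and also $P\chi=0$.

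We have $\|\chi\|=2$, and $P$ does not increase the norm. By induction in (6),

$$\|\alpha_{l+1}-\alpha_l\|\le\tfrac12\|\eta\|^{l+1}.$$

This gives the first bound in b). The second follows because, by (F.1),

$$P(A(\chi+\eta))=2\alpha_k-2\alpha_{k+1}.$$

The resonant set is symmetric, so $P$ has a real matrix. By (F.1), the recursion can be written as

$$\alpha_{l+1}=-\tfrac12\big(\zeta+Pg+P(g\chi\alpha_l)\big).$$

This proves c).

It also shows that $\alpha_l=\alpha_l'+\zeta\alpha_l''$, where both terms depend only on $g$, lie in the range of $P$, and satisfy

$$\|\alpha'_{l+1}\|\le\tfrac12\|g\|+\|g\|\,\|\alpha'_l\|,\qquad \|\alpha''_{l+1}\|\le\tfrac12+\|g\|\,\|\alpha''_l\|.$$

If $\|g\|\le1/2$, induction gives $\|\alpha_l'\|\le\|g\|$ and $\|\alpha_l''\|\le1$. Taking $A'=\chi\alpha_k'$ and $A''=\chi\alpha_k''$ proves d). ∎

## APPENDIX G
## PROOF OF THEOREM 2

Let $k$ be even and large. Put

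$$\Delta=\frac1{100K^2},\qquad c=\frac\Delta{16},\qquad \theta=(Tk)^{-3}.$$

Let $C$ be a sufficiently large integer constant. In case a), take $m=1$ and $\sigma=k^{-C}$. In case b), take $m=k^C+1$. Below, $\mathrm{poly}(k)$ denotes a polynomial that does not depend on $C$.

### 1) The window and the filter

The window has three kinds of taps, each repeated $m$ times. Their nominal values form a vector $\mu=\mu(V)$.

- *Counter taps.* For each $j\le k$ and each sign $\iota=\pm1$, there is a block of $H$ taps. The first $H/2+\iota V_j$ have value $3/4$, and the others have value $1/4$.
- *Ladder taps.* For each integer $|t|\le K$, there is a tap of value $\ell_t=1/2+\Delta t+2c\chi(t)$.
- *Linear taps.* For each $j\le k$, there is a tap of value $1/2+V_j/(12H)$.

Note that $\ell_{t+1}-\ell_t\ge\Delta/2$ and $|\ell_t-1/2|\le1/(50K)$.

Set $b_i=-12H\Delta w_j/m$ on the copies of linear tap $j$, and $b_i=0$ elsewhere. Then $\|b\|_1\le1$.

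Call the ladder taps and the counter blocks with $\iota=w_j$ *active*. Give them the offset $a_*=-\frac12-\frac12\sum_ib_i$. The other $mk(H+1)$ taps are divided equally between the offsets $a_*+2$ and $a_*-2$. With $\lambda=1/2$ and the median rank, (1) becomes

$$f(x)=\tfrac12\Big(\operatorname{med}_{\rm active}(x)-\tfrac12+\sum_ib_i\big(x_i-\tfrac12\big)\Big) \tag{G.1}$$

on the cube. In particular $|f|\le1$.

There are $m(4K+1)$ active taps. At the nominal values, $m(K+I)$ counter taps and $m(K-I)$ ladder taps lie above $\ell_I$. Thus $2Km$ active taps lie above it, and likewise $2Km$ lie below it. The nominal median is $\ell_I$.

### 2) A reference law

We define a law $\nu$ of $(V,s,x)$ that does not depend on $w$.

In case a), let $s=\mu+\sigma G$ and $x=s+\sigma G'$, with independent standard normal vectors $G,G'$. Restriction to the cube is handled in Step 3.

In case b), counter and ladder taps have $s_i=\mu_i$. The copies of linear tap $j$ are independent given $V$, with density $(\rho-p)/(1-p)$ on $[0,1]$, where

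$$\rho(u)=1+(V_j/H)(u-1/2)\ge3/4 .$$

The vector $x$ is $s$ corrupted by impulse noise. Each noisy linear tap then has density $\rho$ and mean $\mu_i$.

Let $\zeta_j$ be $-96H$ times the average of $x_i-\mu_i$ over the copies of linear tap $j$, and put $\zeta=\sum_jw_j\zeta_j$. In case a), let $g(t)$ be the value of $(x_i-\mu_i)/(2c)$ at ladder tap $t$, extended by zero to $\mathbb Z_T$. In case b), let $g=0$. Both $g$ and the $\zeta_j$ can be computed from $(V,x)$ without $w$.

Let $\mathcal E$ be the event that all $|g(t)|$ and $|\zeta_j|$ are at most $\theta$. By Gaussian tail bounds in case a), and Hoeffding's inequality in case b), $\nu(\mathcal E^c)$ is negligible.

We claim that, except with negligible $\nu$-probability,

$$f(x)=c\,\big(\chi(I)+g(I)+\zeta\big). \tag{G.2}$$

In case a), all $|x_i-\mu_i|<\Delta/4$ except with negligible probability. Ladder tap $I$ is then the median.

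In case b), given $V$, the expected number of active taps strictly above $\ell_I$ is

$$(1-p)2Km+pm(4K+1)(1-\ell_I)\le(2K+0.3)m .$$

The same bound holds for those strictly below it. By Hoeffding's inequality, both numbers are less than $(2K+0.5)m$ except with negligible probability. The median is then exactly $\ell_I$.

In both cases $\sum_ib_i(x_i-\frac12)=-\Delta I+2c\zeta$. Substitution in (G.1) proves (G.2).

### 3) The source

Let $\mathsf A(V,x)$ be the value at $I$ of the weight $A$ in (6), formed with $\eta=g+\zeta$. We want $(V,x)$ to have density $\mathsf A$ relative to $\nu$. To obtain this by reweighting before the noise is applied, we construct a real function $\mathsf A_0(V,s)$ with

$$E_\nu[\mathsf A_0\mid V,x]=\mathsf A,\qquad \big(E_\nu|\mathsf A_0-1|^k\big)^{1/k}\le\tfrac12. \tag{G.3}$$

*Case a).* For fixed $V$, the function $\mathsf A$ is a real polynomial in $x$. With a further independent standard normal vector $G''$, put

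$$\tilde x=\mu+2(s-\mu)+\mathrm i\sqrt2\,\sigma G'',\qquad \mathsf A_0=E_{G''}\,\mathsf A(V,\tilde x).$$

By the symmetry of $G''$, $\mathsf A_0$ is real.

Given $(V,x)$, the vector $2(s-\mu)$ is normal with mean $x-\mu$ and covariance $2\sigma^2$ times the identity. Thus $\tilde x-x$ has independent, circularly symmetric complex Gaussian entries. All their nonconstant monomials have mean zero, which gives the identity in (G.3).

For the bound, the disturbance formed from $\tilde x$ satisfies $\|\eta\|\le\mathrm{poly}(k)\|\tilde x-\mu\|_1$. Its $L^{k^2}$ norm is therefore at most $\mathrm{poly}(k)\sigma\le1/3$. Proposition 5b, with Jensen's and Minkowski's inequalities, bounds the $L^k$ norm of $\mathsf A_0-1$ by $\sum_{l\ge1}3^{-l}=1/2$.

*Case b).* Here $\mathsf A=1-\chi(I)\zeta/2$ is affine in the linear taps. On those taps put

$$\tilde x_i=\mu_i+(s_i-\mu_i)\frac{\rho(s_i)}{\rho(s_i)-p},\qquad \mathsf A_0=\mathsf A(V,\tilde x).$$

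Given $V$, the variables $\tilde x_i-\mu_i$ are independent, centered, and bounded by $3$. So the $L^k$ norm of $\mathsf A_0-1$ is at most $\mathrm{poly}(k)/\sqrt m\le1/2$.

Given $(V,x)$, tap $i$ is unaffected by an impulse with probability $(\rho(x_i)-p)/\rho(x_i)$. If it is affected, $s_i$ retains its law given $V$, and $\tilde x_i-\mu_i$ has mean zero. Hence $E_\nu[\tilde x_i\mid V,x]=x_i$, and (G.3) follows.

*Normalization.* In case b), $E_\nu[\zeta\mid V]=0$, so $E_\nu\mathsf A=1$. In case a), the function $A$ depends only on $x-\mu$, which is independent of $V$. The frequencies of $A-1$ are nonresonant, and $E_\nu\|A-1\|\le1/2$ by the moment estimate above applied to $x$. By (E.2), $E_\nu\mathsf A-1$ is negligible.

Restrict the measure $\mathsf A_0\nu$ to $\{\mathsf A_0\ge0\}$, and in case a) also to $\{s\in[1/8,7/8]^n\}$. Normalize it, and take the resulting law of $s$ as the source.

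The removed event has negligible $\nu$-probability, by (G.3) and Gaussian tails. Since $E_\nu\mathsf A_0^2\le9/4$, the Cauchy–Schwarz inequality shows that it has negligible mass under $|\mathsf A_0|\nu$. In case a), redrawing the Gaussian noise also has negligible effect.

Therefore, when this source is corrupted as in Definition 2, the law of $(V,x)$ is negligibly far from the signed measure $\mathsf A\nu$. Since also $E_\nu\mathsf A^2\le9/4$, both $\mathcal E$ and (G.2) still hold except with negligible probability.

### 4) The desired output and its simulation

If $|f(x)|\le3c$, let $d=3cy$, where $y=\pm1$ has conditional mean $f(x)/(3c)$. Otherwise let $d=f(x)$. Then (2) holds exactly, with $B=1$. The second alternative has negligible probability.

Extend $\nu$ by an independent uniform sign $y$. Up to negligible error, the density of $(V,x,y)$ relative to $\nu$ on $\mathcal E$ is the value at $I$ of

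$$A+\tfrac y3\,A(\chi+\eta).$$

On $\mathcal E$ we have $\|g\|\le T\theta$ and $\|\eta\|=o(1)$. By Proposition 5b, subtracting $\frac y3P(A(\chi+\eta))$ changes the density negligibly. By Proposition 5d, what remains is

$$1+\tfrac y3\chi+F_0+\zeta F_1+\zeta^2F_2. \tag{G.4}$$

Here the $F_l$ are computable from $(g,y)$ and satisfy

$$PF_l=0,\qquad \|F_0\|=O(T\theta),\qquad \|F_1\|+\|F_2\|=O(1).$$

Expand the $F_l$ in Fourier series, and substitute

$$\zeta=\sum_jw_j\zeta_j,\qquad w_j=-\mathrm i\,\mathrm e(w_j/4).$$

The value of (G.4) at $I$ is real, and it now has the form (5), with coefficients and shifts that do not involve $w$.

The term $y\chi/3$ has coefficient bound $2/3$. There are at most $T(1+k+k^2)$ other terms, each bounded by $O(T\theta)$. The sum of all bounds is

$$2/3+O(T^2k^2\theta)<0.9 .$$

Set all coefficients to zero outside $\mathcal E$. Proposition 4, with $\xi=(x,y)$, converts LWE samples into training pairs $(x,3cy)$ for our problem, with negligible error. It converts uniform samples into pairs whose label is independent of $x$ and symmetric.

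### 5) The distinguisher

On $\mathcal E$ we have $\mathsf A=1+o(1)$ and $\eta=o(1)$. Since $2/q$ is nonresonant, $E_\nu\chi(I)^2=2+o(1)$. Thus, for our source,

$$Ef^2=(2+o(1))c^2 .$$

Run the supposed algorithm on the converted samples with $\varepsilon=c^2$, enforcing its time bounds. Clip its predictor to $[-3c,3c]$. The total time is polynomial in $k$.

For LWE samples, with probability $2/3-o(1)$,

$$E(d-\hat f)^2=Ed^2-Ef^2+E(\hat f-f)^2\le(8+o(1))c^2 .$$

For uniform samples, every predictor has error at least $(9-o(1))c^2$. The average squared error on $k$ fresh pairs separates the two cases with probability $1-o(1)$. This contradicts Assumption 1. ∎

## APPENDIX H
## PROOF OF PROPOSITION 6

We may assume $\varepsilon<1$. Put $\gamma=\varepsilon/(252nB)$ and $\eta=\gamma^2/B$. Divide $[-2B,2B]$ into at most $5B/\gamma$ bins of length at most $\gamma$, and start with $\hat f=0$.

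A *test* is a function $\psi=\mathbf 1\{\hat f\in\text{a given bin}\}\,\phi$, where $\phi$ is $1$ or $\mathbf 1\{x_i>\theta\}$ for a real $\theta$.

In each round, estimate $E[(d-\hat f)\psi]$ within $\eta$ for all tests, using fresh data. Polynomially many pairs suffice: clipping $d$ at $\pm2B^2/\eta$ costs at most $\eta/2$, and thresholds on one tap have VC dimension one. Only polynomially many tests are distinct on the data.

If some estimate has magnitude at least $2\eta$, add $\pm\eta\psi$ to $\hat f$, with the sign of that estimate, and clip to $[-2B,2B]$. This lowers $E(f-\hat f)^2$ by at least $\eta^2$. Hence there are at most $4B^2/\eta^2$ updates. At termination, $|E[(f-\hat f)\psi]|\le3\eta$ for all tests.

Choose a point $t$ in each bin, and put

$$\Gamma_t=\sum_i\mathbf 1\{x_i>t-a_i\}-r+\tfrac12 .$$

By the definition of rank, $|f-t|\le2(f-t)\Gamma_t$, and $|\Gamma_t|\le n$. Whenever $\hat f$ is in that bin, it follows that

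$$|f-\hat f|\le3n\gamma+2(f-\hat f)\Gamma_t .$$

The coefficients of $\Gamma_t$ have total magnitude at most $2n$. Summing over the bins gives

$$E|f-\hat f|\le3n\gamma+60nB\eta/\gamma=63n\gamma .$$

Since $|f-\hat f|\le4B$, the predictor has accuracy $\varepsilon$. ∎

## APPENDIX I
## PROOF OF PROPOSITION 7

Let the source consist of the nominal counter taps of Appendix G, with $m=1$, and one tap of value $1/2$. Apply hybrid noise with $\sigma=p=k^{-C}$. Under the reference law, let $d$ be an independent uniform sign. Apply Proposition 4 with

$$L_w=1+\tfrac d2\sin(2\pi I/q).$$

This leaves the law of $(V,x)$ unchanged.

Let $Z+1/2$ be the median of the extra tap and the counter blocks with $\iota=w_j$. Then $|Z|\le1/2$, and $Z$ is a rank filter of the window, with offset $-1/2$ on these taps and $-3$ on the others. Its nominal value is $\operatorname{sgn}(I)/4$. Hence

$$E[dZ]\ge\tfrac18E\big[\operatorname{sgn}(I)\sin(2\pi I/q)\big]-O\big(n(p+\sigma)\big).$$

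The probabilities $\pi_t=\Pr(I=t)$ are symmetric and are nonincreasing for $t\ge0$. The partial sums

$$\sum_{l=1}^t\sin\frac{2\pi l}q=\frac{\sin(\pi t/q)\,\sin(\pi(t+1)/q)}{\sin(\pi/q)}$$

are nonnegative. Summation by parts gives

$$E\big[\operatorname{sgn}(I)\sin(2\pi I/q)\big]\ge2(\pi_1-\pi_2)\sin\frac{2\pi}q=\frac{6\pi_1}{K+2}\sin\frac{2\pi}q .$$

The right side is at least an inverse polynomial in $k$. For large $C$, we therefore have $E[dZ]\ge\varrho$ for a known inverse polynomial $\varrho\in(0,1)$.

For LWE samples, the MRL-filter $\varrho Z$ thus has mean square error at most $1-\varrho^2$. For uniform samples, every predictor has error at least $1$, up to a negligible term. Run the supposed algorithm with $\varepsilon=\varrho^2/2$, clip its predictor to $[-1,1]$, and test it on $k\varrho^{-4}$ fresh pairs. This distinguishes the two cases and contradicts Assumption 1. ∎
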